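\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kalg}{\kappa_{\rm alg}}

\begin{document}

\title{Steady low-loss paths and first-order algorithms have the same threshold in the symmetric binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The connectivity of minima is often invoked to explain why a network can be trained. We prove an exact form of this principle for the symmetric binary perceptron with Gaussian patterns, at every constraint density $\alpha$. Call a low-loss path \emph{steady} if it visits many mutually decorrelated configurations while finitely many one-time order parameters, such as averages over margins and local fields, stay nearly constant. We show that steady paths appear at the threshold $\kalg(\alpha)$ of first-order algorithms. Above it, they can be built from single spin flips in polynomial time. Below it, for a suitable tolerance and a suitable finite list of order parameters, there is with high probability no steady path, however long or atypical. Moreover, in the limit of perfect steadiness, the margin distribution of a path can be reproduced by first-order algorithms. The proof uses no annealed approximation, no Markov property and no \emph{Ansatz} for the overlap matrix. Paths whose order parameters keep oscillating are not covered.
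\end{abstract}

\maketitle

\section{Introduction}

Equilibrium statistical mechanics is a poor guide to what algorithms do in a rugged landscape. The symmetric binary perceptron (SBP) \cite{APZ} shows this clearly. Its typical solutions are isolated at every positive constraint density \cite{frozen}, and yet it can be trained efficiently when the density is small \cite{BS,ALS}. The usual explanation is that algorithms find rare, well-connected regions, and fail when these regions break apart \cite{Baldassi}.

Barbier \cite{B25,B26} made this explanation quantitative with the \emph{connected} ensemble, a measure on long paths of solutions. In \cite{B26} its annealed saddle point is computed numerically. It is translation invariant along the path, its correlations decay to zero, and it disappears below a critical value of the threshold $\kappa$. That value is then read as the onset of algorithmic hardness. Behind this reading lies a claim that does not depend on any particular ensemble: \emph{translation-invariant, decorrelating paths of solutions exist precisely when training is easy}.

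Rigorous work has mostly gone from algorithms to geometry. Abbe, Li and Sly \cite{ALS} used an algorithm to construct a cluster of maximal diameter at small density, and asked whether such clusters and efficient algorithms share a threshold. Gong, Huang, Li and Sellke \cite{GHLS} showed that stable algorithms cannot reliably find isolated solutions. Overlap-gap arguments \cite{GKPX,HS} show that a stable algorithm would produce large stars or trees of solutions. Developing this idea, Huang, Sellke and Sun \cite{HSS} characterized what Lipschitz algorithms achieve on perceptrons through a stochastic control problem; see also \cite{MZ,ZS}. These sharp results rest on branching. Averaging over many branches removes the dependence between a configuration and the disorder. A path offers no such averaging: it may be the only one of its kind, and may exploit the disorder in an arbitrary way.

In this paper we show that a single path nevertheless yields an algorithm, provided that its order parameters do not change along it. Only observables of one configuration are required to be constant. The length of the path and the shape of its correlation function are free. Together with a converse, this proves the claim above for first-order algorithms, at every $\alpha$.

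The mechanism is pinning. We relax each configuration in an effective potential that is convex in all but a few directions, and call the result its \emph{anchor}. Along a steady path the anchor cannot jump. We show that it cannot drift either, in the sense that it stays near a fixed finite-dimensional space. A decorrelating path must therefore be nearly orthogonal to its anchor, and we can relax it again to obtain a new one. This produces arbitrarily many anchors from one configuration. But one configuration carries only $N$ bits of information about the patterns. Some anchor uses almost none of them, and an algorithm can find its equivalent from scratch.

In Sec.~\ref{sec:defs} we define the model and state the results. In Sec.~\ref{sec:analysis} we carry out the pinning argument and discuss the phase diagram. The appendices contain the probabilistic estimates and the construction of paths.

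\section{Definitions and connected transition}
\label{sec:defs}

\subsection{The model}

Let $M=\lfloor\alpha N\rfloor$, let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors of $\R^N$, and let $G$ be the matrix with rows $\xi^\mu/\sqrt N$. The margins of $x$ are the entries of $Gx$, and $P_x$ is their empirical distribution. For $x\in\{\pm1\}^N$, the loss $\mathcal L(x)$ counts the margins outside $[-\kappa,\kappa]$. A solution is a configuration of zero loss.

On both $\R^N$ (the spin side) and $\R^M$ (the pattern side) we use
\[
\langle v,v'\rangle=\frac1N\sum_iv_iv_i',\qquad \|v\|^2=\langle v,v\rangle,\qquad\|v\|_1=\langle1,|v|\rangle .
\]
Thus $\langle x,x'\rangle$ is the overlap. Except with exponentially small probability, $\|G\|\le\Gamma:=2+\sqrt\alpha$.

\subsection{Order parameters and algorithms}

A \emph{program} starts from finitely many input vectors and performs a fixed finite sequence of steps. An entrywise step applies a bounded Lipschitz function, independent of $N$, to available vectors of one side. A linear step multiplies the result of an entrywise step by $G$ or $G^{\mathsf T}$. The last step is entrywise. When $\|G\|\le\Gamma$, the output is a Lipschitz function of the inputs, uniformly in $N$.

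An \emph{order parameter} is a function $O(x)=\langle1,\mathsf P(x)\rangle$, where $\mathsf P$ is a program with the single input $x$. Averages of a test function over the margins $Gx$, or over the local fields $G^{\mathsf T}f(Gx)$, are the first examples.

A \emph{first-order algorithm} is a program whose inputs are \emph{seeds}, that is, standard Gaussian vectors independent of each other and of $G$. We use state evolution in the following form \cite{SE}. For a program run on seeds, possibly with several independent copies of $G$, the joint empirical distribution of the vectors of each side converges almost surely, together with its second moments, to a deterministic limit.

A law $P$ is \emph{reachable} if for every $\eta>0$ the output $x$ of some first-order algorithm satisfies
\[
\lim_N\big\||x|-1\big\|\le\eta,\qquad\lim_N\mathbb W_2(P_x,P)\le\eta ,
\]
where $\mathbb W_q$ denotes the Wasserstein distance. Let $\mathcal M_\kappa$ be the set of reachable laws supported in $[-\kappa,\kappa]$, and set
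\begin{equation}
\kalg(\alpha)=\inf\{\kappa:\mathcal M_\kappa\neq\emptyset\}.
\end{equation}
Sec.~\ref{sec:phase} relates this number to the threshold of \cite{HSS}.

\subsection{The connected transition}

\begin{definition}
Let $\epsilon>0$ and let $\mathcal O$ be a finite list of order parameters. A sequence $x^0,\dots,x^{k_f}\in\{\pm1\}^N$, of any length, is an $(\epsilon,\mathcal O)$-\emph{steady path} if:
\begin{enumerate}
\item $\mathcal L(x^k)\le\epsilon N$ and $\langle x^k,x^{k+1}\rangle\ge1-\epsilon$ for all $k$;
\item $|O(x^k)-O(x^{k'})|\le\epsilon$ for all $k,k'$ and all $O\in\mathcal O$;
\item it contains $\lceil1/\epsilon\rceil$ configurations whose mutual overlaps lie in $[-\epsilon,\epsilon]$.
\end{enumerate}
\end{definition}

These conditions correspond to the limit $m\to1$ of the neighbor overlap, to translation invariance and to the decay of correlations in \cite{B26}.

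\begin{theorem}[Threshold]\label{thm:main}
Let $\alpha,\kappa>0$.
\begin{enumerate}
\item[(a)] If $\kappa<\kalg(\alpha)$, there are $\epsilon>0$ and a finite list $\mathcal O$ such that, with probability tending to one, no $(\epsilon,\mathcal O)$-steady path exists.
\item[(b)] If $\kappa>\kalg(\alpha)$, then for every $\epsilon$ and $\mathcal O$ a randomized algorithm finds an $(\epsilon,\mathcal O)$-steady path with probability tending to one, in polynomially many arithmetic operations. This path consists of exact solutions and moves by single spin flips.
\end{enumerate}
\end{theorem}

\begin{theorem}[Margin distribution]\label{thm:margins}
For all $\alpha,\kappa,\delta>0$ there are $\epsilon>0$ and a finite list $\mathcal O$ with the following property. With probability tending to one, for every configuration $x$ on every $(\epsilon,\mathcal O)$-steady path, $P_x$ is within bounded-Lipschitz distance $\delta$ of a law in $\mathcal M_\kappa$.
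\end{theorem}

Theorem~\ref{thm:main}(a) is the case $\mathcal M_\kappa=\emptyset$ of Theorem~\ref{thm:margins}, which we prove next. The proof uses compactness and does not give explicit values of $\epsilon$ and $\mathcal O$. Theorem~\ref{thm:main}(b) is the easier direction and is proved in App.~\ref{app:paths}.

\section{Analysis of steady paths}
\label{sec:analysis}

\subsection{The thermodynamic limit}
\label{sec:limit}

We work directly at $N=\infty$, treating $G$ as an operator on a measure space in the spirit of Backhausz and Szegedy \cite{BSz}. Let $\mathcal C$ be the countable class of bounded, continuous, piecewise linear functions with rational coefficients. Programs over $\mathcal C$ approximate all programs.

Take the instances independent for different $N$. Add to each one countably many seeds on each side and an independent copy $G'$ of $G$. We fix a realization for which $\|G\|,\|G'\|\le\Gamma$ eventually, state evolution holds for programs over $\mathcal C$, and the countably many Borel--Cantelli conclusions of Apps.~\ref{app:explore} and~\ref{app:saturation} hold. Almost every realization qualifies. Everything below then holds along every nonprincipal ultrafilter on the values of $N$.

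Give mass $1/N$ to each spin index and each pattern index. The ultraproduct is a measure space \cite{Loeb}
\[
\Omega=\Omega_S\sqcup\Omega_E ,
\]
whose spin side $\Omega_S$ has mass $1$ and whose pattern side $\Omega_E$ has mass $\alpha$. Elements of $L^2(\Omega)$ are called \emph{fields}, and those supported on $\Omega_S$ are \emph{spin fields}. A sequence of vectors of bounded norm defines a field, whose law is the weak limit of the empirical laws. Limits of entrywise bounded sequences are dense. On these, multiplication by $G$ on the spin side and by $G^{\mathsf T}$ on the pattern side passes to the limit. It extends to a self-adjoint operator on $L^2(\Omega)$, still written $G$, which exchanges the sides and has norm at most $\Gamma$. For a spin field or spin vector $a$, we write $\hat a=a+Ga$ for the pair formed by $a$ and its margins.

The \emph{system} generated by finitely many fields is the closed span of the outputs of programs run on them. It is the $L^2$ space of a $\sigma$-algebra that contains $\Omega_S$, and it is invariant under $G$. We use two kinds of systems.
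\begin{itemize}
\item The \emph{algorithmic system} $\A_n$ is generated by the first $n$ seeds of each side.
\item A \emph{finite-information system} is generated by finitely many \emph{discrete} fields. These are limits of vectors with entries in a fixed finite set of rationals. The vectors may depend on the patterns in any way.
\end{itemize}
The second kind differs from the first only by a compact perturbation of the disorder.

\begin{proposition}[Simulation]\label{prop:sim}
For every finite-information system $\F$ there are a linear isometry $\iota:\F\to\A_1$, preserving sides and joint laws, and a self-adjoint Hilbert--Schmidt operator $\Delta$ on $\A_1$, exchanging the sides, such that
\[
\iota\,G=(G+\Delta)\,\iota .
\]
\end{proposition}

The proof is in App.~\ref{app:explore}. We extend $\Delta$ by zero on $\A_1^\perp$.

\subsection{The effective potential}

Set $p=4(1+\kappa)$ and let $\T$ be the union of two circles of length $p$, one for each side. For a field $y$, let $\{y\}\in[-p/2,p/2)$ be its reduction modulo $p$, and let $\mu_y$ be the image measure on $\T$. Choose a rational $\tau\in(0,1)$ and a target $\mu_*$ in a fixed countable dense set of measures on $\T$ with masses $(1,\alpha)$. Define the cost
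\begin{equation}\label{eq:cost}
\Lambda(y)=\|y\|^2-\|\{y\}\|^2+\mathbb W_1(\mu_y,\mu_*)\ \ge0 ,
\end{equation}
where $\mathbb W_1$ is summed over the two circles. The effective potential is a smoothed version of the cost that an algorithm can attain by continuing from $y$. It is constructed in App.~\ref{app:potential}.

\begin{proposition}[Potential]\label{prop:pot}
There are finitely many trigonometric polynomials $\chi_j$ on $\T$, a smooth compactly supported function $F$, and constants $c,\beta>0$ such that
\[
U(y)=(1+\tau)\|y\|^2+F\big((\langle1,\chi_j(y)\rangle)_j\big),\qquad
D(y)=2(1+\tau)+\sum_j\partial_jF\cdot\chi_j''(y)
\]
have the following properties.
\begin{enumerate}
\item[(i)] $\tau\|y\|^2-\tau\le U(y)\le\Lambda(y)+\tau\|y\|^2+\tau$ for every field $y$.
\item[(ii)] For every spin field $a\in\A_1$, some $\A_n$ contains a spin field $x$ with $\Lambda(\hat x)\le U(\hat a)+2\tau$.
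\item[(iii)] Let $N$ be large and let $y\in\R^{N+M}$ be deterministic. With probability at least $1-e^{-cN}$,
\[
\langle\hat e_I,D(y)\hat e_I\rangle\ge\tau\|e\|^2
\]
for all $e\in\R^N$ and all sets $I$ of at most $\beta N$ patterns. Here $\hat e_I$ is $\hat e$ with the entries in $I$ set to zero.
\end{enumerate}
\end{proposition}

The gradient of $U$ is Lipschitz, and $D(y)$ is the diagonal part of its Hessian. Property (iii) can fail when $y$ depends on $G$. However, all failures near a finite-information system can be absorbed into a larger one.

\begin{proposition}[Saturation]\label{prop:sat}
There is $\delta_0>0$ with the following property. Call a system $\F$ \emph{saturated} if
\[
\langle\hat e,D(y)\hat e\rangle\ge\tfrac\tau4\|e\|^2
\]
for all spin fields $e\perp\F$ and all fields $y$ with $\dist(y,\F)\le\delta_0$. Then $\A_1$ is saturated, and every $\{\pm1\}$-valued spin field lies in a saturated finite-information system.
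\end{proposition}

The proof is in App.~\ref{app:saturation}.

\subsection{Pinning of critical points}

For a self-adjoint operator $A$ exchanging the sides, put $u_A(a)=U(a+Aa)$ on spin fields, and write $u=u_G$. The gradient $\nabla u_A(a)$ is the spin part of $(1+A)\nabla U(a+Aa)$. It is Lipschitz in $a$. It is also norm-continuous in $A$, uniformly for bounded $a$.

\begin{lemma}[Local rigidity]\label{lem:rigid}
There is $\delta_1>0$, depending only on $U$ and $\Gamma$, such that the following holds. Let $\F$ be saturated. Suppose that $A-G$ has range in $\F$ and vanishes on $\F^\perp$. If $\dist(a,\F)\le\delta_1$, then
\[
\dist(a,\F)\le\frac8\tau\,\dist(\nabla u_A(a),\F).
\]
\end{lemma}

\begin{proof}
Write $a=b+e$ with $b\in\F$ and $e\perp\F$. Then $Ae=Ge$, $\hat e\perp\F$ and $\nabla u_A(b)\in\F$. With $y_s=b+Ab+s\hat e$,
\[
\langle e,\nabla u_A(a)\rangle=\int_0^1\Big[\langle\hat e,D(y_s)\hat e\rangle+\sum_{j,l}\partial_{jl}F\,\langle\hat e,\chi_j'(y_s)\rangle\langle\hat e,\chi_l'(y_s)\rangle\Big]ds .
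\]
For small $\delta_1$ the first term is at least $\tau\|e\|^2/4$, by saturation. Since $\chi_j'(y_0)\in\F$, each factor $\langle\hat e,\chi_j'(y_s)\rangle$ is $O(\|e\|^2)$, so the sum is $O(\|e\|^4)$. Decreasing $\delta_1$, the integral is at least $\tau\|e\|^2/8$. The left side is at most $\|e\|\dist(\nabla u_A(a),\F)$.
\end{proof}

A system is infinite-dimensional, so this lemma alone does not stop a critical point from drifting. The next result does. The idea of tracking a nondegenerate critical point while the disorder is resampled is taken from Huang and Sellke \cite{wells}.

\begin{proposition}[Pinning]\label{prop:pin}
There are $C,\eta_0>0$, depending only on $U$ and $\Gamma$, with the following property. Let $\F$ be a saturated finite-information system, $V\subset\F$ a finite-dimensional subspace, $R<\infty$ and $0<\eta\le\eta_0$. Then there is a finite-dimensional space $W$, with $V\subset W\subset\F$, such that
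\[
\|a\|\le R,\quad\dist(\nabla u(a),V)\le\eta,\quad\dist(a,\F)\le\delta_1
\quad\Longrightarrow\quad\dist(a,W)\le C\eta .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rigid}, such an $a$ is within $8\eta/\tau$ of its projection on $\F$. That projection belongs to
\[
Z=\{b\in\F\text{ spin field}:\ \|b\|\le R,\ \dist(\nabla u(b),V)\le\eta'\},\qquad\eta'=\big(1+8\operatorname{Lip}(\nabla u)/\tau\big)\eta .
\]
It is enough to cover $Z$ by finitely many balls of radius $17\eta'/\tau$. Take $\iota,\Delta$ from Proposition~\ref{prop:sim} and set $A=G+\Delta$. Every $b\in\iota Z$ satisfies $\dist(\nabla u_A(b),\iota V)\le\eta'$.

\emph{Resampling.} Let $z$ denote the seeds of $\A_1$ and $z'$ another pair of seeds. Set
\[
(G^t,z^t)=e^{-t}(G,z)+\sqrt{1-e^{-2t}}\,(G',z').
\]
This pair has the same distribution as $(G,z)$. By state evolution, running each program on $(G^t,z^t)$ instead of $(G,z)$ defines a law-preserving isometry $J_t:\A_1\to L^2(\Omega)$. It satisfies $J_tG=G^tJ_t$. It is strongly continuous in $t$, because programs are Lipschitz. Since $\Delta$ is compact,
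\[
A_t:=G^t+J_t\Delta J_t^*\longrightarrow A\quad\text{in operator norm as }t\to0 .
\]
Moreover $\nabla u_{A_t}(J_tb)=J_t\nabla u_A(b)$, and $J_t$ tends to the identity uniformly on bounded subsets of $\iota V$. Hence there is $t_0>0$ such that
\[
\dist(\nabla u_A(J_tb),\A_1)\le2\eta'\qquad\text{for all }t\le t_0\text{ and all }b\in\iota Z .
\]
Choose $\eta_0$ so that $16\eta'/\tau<\delta_1$. The function $t\mapsto\dist(J_tb,\A_1)$ is continuous and starts at zero. By Lemma~\ref{lem:rigid}, applied to $\A_1$, it avoids $(16\eta'/\tau,\delta_1]$ on $[0,t_0]$. Therefore
\begin{equation}\label{eq:stable}
\dist(J_{t_0}b,\A_1)\le16\eta'/\tau\qquad(b\in\iota Z).
\end{equation}

\emph{Compactness.} On spin fields of $\A_1$, let $T$ be $J_{t_0}$ followed by the projection on $\A_1$. For programs $\mathsf P,\mathsf P'$,
\[
\langle T\mathsf P,\mathsf P'\rangle=\lim_N\E\langle\mathsf P(G^{t_0},z^{t_0}),\mathsf P'(G,z)\rangle .
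\]
At finite $N$ this is the form of the Ornstein--Uhlenbeck operator, which multiplies Hermite polynomials of degree $d$ by $e^{-dt_0}$. In particular $0\preceq T\preceq1$.

Programs are equivariant under permutations of spins and of patterns. The equivariant polynomial maps $(G,z)\mapsto\R^N$ of degree at most $d$ have dimension at most some $n_d$ independent of $N$. Indeed, the pairs (monomial, output index) fall into boundedly many orbits. The span of any $n_d+1$ programs with linearly independent limits thus contains, at each $N$, a nontrivial combination orthogonal to these maps. Passing to the limit, it contains a unit field $b$ with $\langle Tb,b\rangle\le e^{-dt_0}$. By density and the min-max principle, $T$ is compact.

Finally $(1-T)^2\preceq1-T^2$, so for $b\in\iota Z$ Eq.~\eqref{eq:stable} gives
\[
\|b-Tb\|^2\le\|b\|^2-\|Tb\|^2=\dist(J_{t_0}b,\A_1)^2\le(16\eta'/\tau)^2 .
\]
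As $T\iota Z$ is precompact, the required cover exists. Its centers can be projected on $\iota\F$ and pulled back to $\F$.
\end{proof}

\subsection{From a steady path to an algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:margins}]
\emph{Step 1: the limiting path.} Suppose that the theorem fails for some $\delta$. Let $\mathcal O_l$ be finite lists increasing to all order parameters over $\mathcal C$. For every $l$, an offending $(1/l,\mathcal O_l)$-steady path exists with a probability that does not tend to zero. By the second Borel--Cantelli lemma, it exists almost surely for infinitely many $N$. Choose sizes $N_1<N_2<\cdots$ with such a path at size $N_l$, and an ultrafilter carried by this sequence.

Let $X$ be the set of fields obtained by picking one configuration on each path. Let $x^*\in X$ be the limit of the offending configurations. The law $P$ of $Gx^*$ is supported in $[-\kappa,\kappa]$ and does not belong to $\mathcal M_\kappa$. We will reach a contradiction by showing that $P$ is reachable. Steadiness has three consequences.
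\begin{enumerate}
\item[(S1)] For $x\in X$, the map $\mathsf P(x^*)\mapsto\mathsf P(x)$ extends to an isomorphism between the systems generated by $x^*$ and by $x$. It preserves joint laws and commutes with $G$. For a field $a$ in the first system, we write $a(x)$ for its image.
\item[(S2)] For such a field $a$ and a finite-dimensional space $W$, the values of $x\mapsto\dist(a(x),W)$ on $X$ are dense in an interval.
\item[(S3)] $X$ contains an infinite orthonormal family.
\end{enumerate}
Property (S1) holds because all order parameters are constant on $X$, and (S3) is decorrelation. For (S2), approximate $a$ by a program $\mathsf P(x^*)$. By (S1), $\mathsf P(x)$ approximates $a(x)$ equally well for every $x\in X$. Approximate also a basis of $W$ by bounded fields. Up to an arbitrarily small uniform error, $\dist(a(x),W)$ is then a limit of uniformly Lipschitz functions of the finite-$N$ configuration. These change by $o(1)$ at each step of the path, so they skip no interval.

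\emph{Step 2: parameters.} Fix $\tau$ and choose $\mu_*$ within $\tau$ of $\mu_{\hat x^*}$. With $C_0=3+\alpha\kappa^2$, Proposition~\ref{prop:pot}(i) gives $u\le C_0\tau$ on $X$. Put $R^2=C_0+2$. Let $\F\ni x^*$ be a saturated finite-information system, and take $\iota,\Delta$ from Proposition~\ref{prop:sim}. Let $n$ be a large integer. With $C$ as in Proposition~\ref{prop:pin}, choose $0<\eta_1<\dots<\eta_n\le\eta_0$ such that
\begin{equation}\label{eq:etas}
C\eta_n<\delta_1,\qquad\sum_j(C\eta_j)^2\le\tau,\qquad2RC\sum_{i<j}\eta_i\le\eta_j/2\quad\text{for all }j .
\end{equation}

\emph{Step 3: the anchors.} We construct spin fields $a_1,\dots,a_n$ in the system generated by $x^*$, and finite-dimensional spaces $\{0\}=W_0\subset W_1\subset\dots\subset W_n\subset\F$, such that
\begin{gather}
u(a_j)\le(C_0+1)\tau,\qquad\|a_j\|\le R,\qquad\sum_{i<j}\langle a_j,a_i\rangle^2\le R^2,\label{eq:anchor1}\\
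\dist(a_j(x),W_j)\le C\eta_j\ \ \text{for all }x\in X,\qquad|\langle x^*,a_j\rangle|\le C\eta_j.\label{eq:anchor2}
\end{gather}
Assume this is done for $i<j$. Starting from $x^*$, run gradient descent with a small fixed step on
\[
u_j(a)=u(a)+\sum_{i<j}\langle a,a_i\rangle^2 .
\]
This function is bounded below and has a Lipschitz gradient. After finitely many steps we therefore reach a field $a_j$ with $\|\nabla u_j(a_j)\|\le\eta_j/2$ and
\[
u_j(a_j)\le u_j(x^*)\le C_0\tau+\sum_{i<j}(C\eta_i)^2\le(C_0+1)\tau .
\]
Together with $u(a)\ge\tau\|a\|^2-\tau$, this gives \eqref{eq:anchor1}.

By (S1), the fields $a_1(x),\dots,a_j(x)$ satisfy the same relations for every $x\in X$. Each earlier anchor $a_i(x)$ is within $C\eta_i$ of $W_{j-1}$. Hence
\[
\dist\big(\nabla u(a_j(x)),W_{j-1}\big)\le\eta_j/2+2RC\sum_{i<j}\eta_i\le\eta_j .
\]
Let $W_j$ be given by Proposition~\ref{prop:pin} with $V=W_{j-1}$ and $\eta=\eta_j$. Since $W_j\subset\F$, the number $\dist(a_j(x),W_j)$ never lies in $(C\eta_j,\delta_1]$. It is at most $C\eta_j$ at $x=x^*$, because $a_j\in\F$. By (S2), it is at most $C\eta_j$ on all of $X$. It follows that
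\[
|\langle x^*,a_j\rangle|=|\langle x,a_j(x)\rangle|\le C\eta_j+R\,\|\Pi_{W_j}x\|\qquad(x\in X),
\]
where $\Pi_{W_j}$ is the orthogonal projection. By (S3), the last term can be made arbitrarily small. This proves \eqref{eq:anchor2}.

\emph{Step 4: one anchor is algorithmic.} By \eqref{eq:anchor1}, the operator $S=\sum_ja_j\otimes a_j$ satisfies
\[
\|S\|^2\le\sum_{i,j}\langle a_i,a_j\rangle^2\le3nR^4 .
\]
Consequently
\[
\frac1n\sum_j\|\Delta\iota a_j\|^2\le\frac{\|S\|}{n}\|\Delta\|_{\rm HS}^2\le\sqrt{3/n}\,R^2\|\Delta\|_{\rm HS}^2 .
\]
The operator $\Delta$ was fixed before $n$. For large $n$, some $a=\iota a_j\in\A_1$ therefore satisfies
\[
U(a+Ga)\le U(a+Ga+\Delta a)+\tau=u(a_j)+\tau\le(C_0+2)\tau .
\]
Proposition~\ref{prop:pot}(ii) now gives a spin field $x_\tau$ in an algorithmic system with $\Lambda(\hat x_\tau)\le(C_0+4)\tau$.

Let $\tau\to0$. The measure $\mu_{\hat x_\tau}$ converges to $\mu_{\hat x^*}$, which is supported in $(-p/4,p/4)$ on each side. If $y\ne\{y\}$ and $|\{y\}|\le p/4$, then $y^2-\{y\}^2\ge p^2/2$. So \eqref{eq:cost} shows that the law of $\hat x_\tau$ converges on each side to that of $\hat x^*$, together with its second moment. Each $x_\tau$ is a limit of outputs of first-order algorithms. By state evolution, $P$ is reachable, which is the desired contradiction.
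\end{proof}

\subsection{Phase diagram}
\label{sec:phase}

Theorem~\ref{thm:main} divides the $(\alpha,\kappa)$ plane along the curve $\kalg(\alpha)$. Above the curve, solutions and steady paths are found in polynomial time. Below it, every stretch of a low-loss path with small steps that visits $\lceil1/\epsilon\rceil$ decorrelated configurations must change one of finitely many order parameters by more than $\epsilon$.

The curve can be identified with that of \cite{HSS}, although no proof here depends on this. Their Theorem~1.2 states that the laws of the absolute margins attainable by dimension-free Lipschitz algorithms form the $\mathbb W_2$-closure of the laws of $|\int_0^1\sigma_t\,dB_t|$, over controls with $\sigma_t\ge0$ and
\[
\E w_t^2=1,\qquad\Big|\int_0^1w_t\,dB_t'\Big|=1,\qquad\alpha\,\E(\sigma_t-1)^2\le(\E w_t)^2 .
\]
First-order algorithms are Lipschitz on $\{\|G\|\le\Gamma\}$. Conversely, the time discretizations of these controls are the admissible steps that Lemma~\ref{lem:step} realizes with first-order algorithms. So $\kalg$ is also the threshold of all Lipschitz algorithms.

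Our results concern existence, so they apply to every measure on paths. In particular, they bear on the question raised in \cite{B26} of tuning the multipliers $y_k$ of the connected ensemble. No choice of multipliers yields steady paths below $\kalg$, whether or not the annealed approximation is valid. We do not claim that the particular ensemble $y_k=1$ survives all the way down to $\kalg$.

\section{Conclusion}

In the SBP, the existence of a single steady path implies that the network can be trained, and the margins seen along the path can be produced by an algorithm. Connectivity therefore locates the threshold of first-order algorithms exactly, once it is combined with the translation invariance observed in the connected ensemble.

Three questions remain open. We have not excluded intermittent paths below $\kalg$, which would hop from one anchor to another while their order parameters oscillate. The question of \cite{ALS} about arbitrary wide clusters is thus not settled. We do not know whether a short explicit list $\mathcal O$ suffices. Finally, our results do not prove that every polynomial-time algorithm fails below $\kalg$.

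\appendix

\section{Explorations and simulation}
\label{app:explore}

\subsection{Innovations}

Fix finitely many base fields $\mathbf y$, which are either all seeds or all discrete. An \emph{exploration} is an orthonormal sequence of \emph{queries} $v_1,v_2,\dots$, each supported on one side, with \emph{innovations}
\[
r_s=(1-\Pi_{s-1})Gv_s,\qquad\Pi_s=\text{projection on }\operatorname{span}(v_1,\dots,v_s),
\]
such that $v_s$ is a measurable function of $\mathbf y,r_1,\dots,r_{s-1}$. Since $G$ is self-adjoint,
\begin{equation}\label{eq:innov}
Gv_t=r_t+\sum_{s<t}\langle r_s,v_t\rangle v_s .
\end{equation}
Every finite exploration extends to one whose queries form a basis of the system generated by $\mathbf y$. To see this, schedule for querying a countable dense set of functions of each finite stage, and apply Gram--Schmidt. The closed span is then invariant under $G$, by \eqref{eq:innov}.

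An exploration is \emph{simple} if each $v_s$ is obtained by Gram--Schmidt from $f_s(\mathbf y,r_1,\dots,r_{s-1})$, with $f_s\in\mathcal C$. Every finite exploration is an $L^2$ limit of simple ones, and a simple initial segment can be kept unchanged. This follows by induction on the length: approximate the last query by a function in $\mathcal C$, and then approximate the preceding exploration more finely.

The rules of a simple exploration can be run at finite $N$, with an arbitrary convention if Gram--Schmidt degenerates. Along the ultrafilter, the queries are entrywise bounded, and queries and innovations converge to $v_s$ and $r_s$. There are countably many such rules. If the base vectors do not depend on $G$, the usual Gaussian conditioning applies: given the first $s$ queries and innovations, $(1-\Pi_s)G(1-\Pi_s)$ is distributed as for a fresh matrix.

Let $h_s$ be the relative entropy, with respect to $\mathcal N(0,1)$, of the conditional law of $r_s$ given $\mathbf y,r_1,\dots,r_{s-1}$, integrated over the side on which $r_s$ lives.

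\begin{lemma}\label{lem:entropy}
If the base is discrete, then $\sum_sh_s<\infty$. If it consists of seeds, then $h_s=0$ for all $s$. In that case each innovation is a standard Gaussian, independent of the seeds and of the earlier innovations.
\end{lemma}

\begin{proof}
Write $\mathbf r=(r_1,\dots,r_n)$. By the chain rule and the Donsker--Varadhan formula, $\sum_{s\le n}h_s$ is the supremum of
\[
\mathcal I_f(\mathbf y,\mathbf r)=\Big\langle1,\ f(\mathbf y,\mathbf r)-\log\E_{\mathbf g}\,e^{f(\mathbf y,\mathbf g)}\Big\rangle .
\]
Here $\mathbf g$ is standard Gaussian, and on each side $f$ is a function in $\mathcal C$ of the variables living there. By approximation, it suffices to bound $\mathcal I_f$ for simple explorations.

Work at finite $N$ and fix the base vectors. With auxiliary Gaussian vectors $\zeta_s$ on the side of $r_s$, the vectors $r_s'=r_s+\Pi_{s-1}\zeta_s$ are independent standard Gaussians. Thus $\E\exp(N\mathcal I_f(\mathbf y,\mathbf r'))=1$. Given $G$, we have $\E\|r_s'-r_s\|^2\le s/N$. So $\mathcal I_f(\mathbf y,\mathbf r')\ge\mathcal I_f(\mathbf y,\mathbf r)-o(1)$ with conditional probability at least $1/2$. Markov's inequality gives
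\[
\mathbb P\big(\mathcal I_f(\mathbf y,\mathbf r)\ge t\big)\le2e^{-N(t-o(1))}.
\]
A discrete base has at most $e^{BN}$ possible values, with $B$ independent of $n$ and $f$. A union bound and Borel--Cantelli give $\limsup\mathcal I_f\le B$, uniformly over these values. For seeds no union bound is needed, and $B=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

Take an exploration, based on the discrete generators $\mathbf y$, whose queries form a basis of $\F$. Since $h_s<\infty$, the conditional law of $r_s$ has a density. Its monotone rearrangement to $\mathcal N(0,1)$ defines a standard Gaussian $g_s$, independent of the past. Given the past, $r_s$ and $g_s$ determine each other. Talagrand's inequality \cite{Tal} states that $\mathbb W_2(\nu,\mathcal N(0,1))^2$ is at most twice the relative entropy of $\nu$. It gives
\[
\sum_s\|r_s-g_s\|^2\le2\sum_sh_s<\infty .
\]

Define $\iota$ recursively. Send $\mathbf y$ to functions of the seeds of $\A_1$ with the same joint law. Once $\iota$ is defined on functions of $\mathbf y,g_1,\dots,g_{s-1}$, query $\iota v_s$, and let $\iota g_s$ be the resulting innovation. By Lemma~\ref{lem:entropy}, this innovation is an independent standard Gaussian. So $\iota$ preserves joint laws, and it extends to $\F$.

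Put $d_s=\iota(r_s-g_s)$, which is orthogonal to $\iota v_t$ for $t\le s$, and
\[
\Delta=\sum_s(d_s\otimes\iota v_s+\iota v_s\otimes d_s).
\]
This operator is Hilbert--Schmidt. Subtracting the two instances of \eqref{eq:innov},
\[
\iota Gv_t-G\iota v_t=d_t+\sum_{s<t}\langle d_s,\iota v_t\rangle\iota v_s=\Delta\iota v_t .
\]
This proves the proposition.

\section{Construction of the effective potential}
\label{app:potential}

\subsection{Admissible steps}

A \emph{step} replaces a field $y$ by $y+\sigma Z$, possibly on an extension of the measure space. Here $\sigma=(\sigma_S,\sigma_E)\ge0$ is square integrable, and on each side $Z$ is a standard Gaussian independent of $\sigma$ and of the past. The step is \emph{admissible} if
\begin{equation}\label{eq:budget}
\big\|\sigma_E-\|\sigma_S\|\big\|_{L^2(\Omega_E)}\le\langle1,\sigma_S\rangle .
\end{equation}
This is the budget constraint of \cite{HSS}. The next lemma is a form of the message-passing constructions in \cite{HSS,MZ,ZS}.

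\begin{lemma}\label{lem:step}
Consider a finite exploration based on seeds, and an admissible $\sigma$ that is a function of its seeds and innovations. For every $\eta>0$, an extension with further seeds yields a spin field $v$ and a Gaussian $Z$, independent of the original seeds and innovations, such that $\|\hat v-\sigma Z\|\le\eta$.
\end{lemma}

\begin{proof}
If $\sigma_S=0$ then $\sigma=0$, so we may scale to $\|\sigma_S\|=1$. Put $m=\langle1,\sigma_S\rangle$ and $\lambda=\|\sigma_E-1\|\le m$. Let $Z_1,\zeta_1,\zeta_2,\dots$ be fresh spin seeds. If $\lambda=0$, the query $v=\sigma_SZ_1$ does the job.

Otherwise set $\theta=\lambda/m$ and repeat the following for $k=1,\dots,n$. Query $v_k=\sigma_SZ_k$, with innovation $Z_k'$. Query $(\sigma_E-1)Z_k'/\lambda$, with innovation $g_k$. Set $Z_{k+1}=\theta g_k+\sqrt{1-\theta^2}\,\zeta_k$.

By Lemma~\ref{lem:entropy}, each query is a unit field containing a fresh centered factor, so this is an exploration. The only earlier innovation correlated with $v_k$ is $g_{k-1}$, and $\langle g_{k-1},v_k\rangle=\theta m=\lambda$. Eq.~\eqref{eq:innov} gives
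\[
Gv_k=Z_k'+(\sigma_E-1)Z'_{k-1},\qquad Z_0'=0 .
\]
Take $v=n^{-1/2}\sum_kv_k$ and $Z=n^{-1/2}\sum_k(Z_k+Z_k')$. The error is $\lambda/\sqrt n$.
\end{proof}

Write $\Lambda(y)=\|y\|^2+\ell(\mu_y)$. For a measure $\mu$ on $\T$ with masses $(1,\alpha)$, let
\[
\Psi(\mu)=\inf\Big\{\sum_j\|\sigma_j\|^2+\ell(\mu_{\rm final})\Big\},
\]
where the infimum is over finite sequences of admissible steps started from $\mu$. Then
\begin{equation}\label{eq:value}
0\le\|y\|^2+\Psi(\mu_y)=\inf\Lambda(y_{\rm final})\le\Lambda(y).
\end{equation}
Coupling two initial laws and using the same increments shows that $\Psi$ is Lipschitz for $\mathbb W_1$.

Below we construct $F$ within $\tau$ of $\Psi$. Then \eqref{eq:value} gives Proposition~\ref{prop:pot}(i). For (ii), approximate $a$ by a combination of finitely many queries, and take a nearly optimal sequence of steps from the corresponding $\hat a$. Each $\sigma_j$ can be realized, with the right conditional law, as a function of the current field $y_{j-1}$ and fresh seeds. Lemma~\ref{lem:step} supplies $Z_j$, and we set $y_j=y_{j-1}+\sigma_jZ_j$. Adding the corresponding fields $v$ to $a$ gives a spin field $x$ with $\hat x$ arbitrarily close to $y_{\rm final}$. This proves (ii).

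\subsection{Smoothing}

We mollify in finitely many Fourier coefficients, as is done in mean-field control \cite{CD}. Let $\gamma$ be a strictly positive trigonometric polynomial of integral one, concentrated near zero. Let $\mathcal E$ be the finite-dimensional space of trigonometric polynomials on $\T$ of degree at most $\deg\gamma$, with mean zero on each circle. Let $\pi$ be a smooth probability density on $\mathcal E$ supported in $\{\|\zeta\|_\infty\le\theta\}$, where $\theta$ is much smaller than $\min(1,\alpha)\min\gamma$. Set
\[
F(\mu)=\int\Psi(\mu*\gamma+\zeta)\,\pi(\zeta)\,d\zeta .
\]
This is a smooth function of finitely many nonconstant Fourier coefficients $\int\chi_j\,d\mu$, and we extend it with compact support. Fix $\gamma$ so that $|F-\Psi|\le\tau$ for all small $\theta$. In the rest of this appendix, constants in $O(\cdot)$ may depend on $\gamma$ but not on $\theta$.

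Let $\rho$ and $k$ be nonnegative densities on $\T$, where $\rho$ has masses $(1,\alpha)$ and $\int_Sk=1$. Define
\[
\mathcal B(\rho,k)=\int_E(\sqrt k-\sqrt\rho)^2-\Big(\int_S\sqrt{k\rho}\Big)^2 .
\]
When $\rho>0$, the step $\sigma=\sqrt{tk/\rho}$ from the law $\rho$ is admissible exactly when $\mathcal B\le0$.

\begin{lemma}\label{lem:sub}
Let $K$ be a positive measure on $\T$, with mass one on the spin side and at most $\Gamma^2$ on the pattern side. If $\mathcal B(\mu*\gamma,K*\gamma)\le O(\theta)$, then
\[
\int\Big(2+\sum_j\partial_jF(\mu)\,\chi_j''\Big)dK\ge-O(\theta).
\]
\end{lemma}

\begin{proof}
Put $k=K*\gamma$ and $\rho=\mu*\gamma+\zeta$, with $\zeta$ in the support of $\pi$. Both $\rho$ and $k_S$ are bounded below. Hence $\mathcal B(\rho,k)\le O(\theta)$, and $\int_S\sqrt{k\rho}$ is bounded below. Let
\[
\tilde k=\big(k_S,\ (1-\lambda)k_E+\lambda\rho_E\big).
\]
By convexity, this multiplies the first term of $\mathcal B$ by at most $1-\lambda$. So $\mathcal B(\rho,\tilde k)\le0$ for some positive $\lambda=O(\theta)$.

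The function $\sqrt{\tilde k/\rho}$ is smooth. The step $\sigma=\sqrt{t\tilde k/\rho}$ therefore takes $\rho$ to $\rho+\frac t2\tilde k''+o(t)$ in $L^1$. The definition of $\Psi$ gives
\[
\Psi(\rho)\le t\int\tilde k+\Psi\big(\rho+\tfrac t2\tilde k''\big)+o(t).
\]
Along $\mathcal E$, the function $\Psi$ is Lipschitz and thus differentiable for almost every $\zeta$. At such points, $2\int\tilde k+d\Psi(\rho)[\tilde k'']\ge0$. Replacing $\tilde k$ by $k$ costs $O(\theta)$, because their difference is a trigonometric polynomial of fixed degree and size $O(\theta)$. Integrate against $\pi$.
\end{proof}

\subsection{Convexity at a fixed point}

\begin{lemma}\label{lem:gordon}
Fix $B\ge1$ and $\theta>0$. There is $c'>0$ such that, for large $N$ and every deterministic $b\in[1/B,B]^{N+M}$, with probability at least $1-e^{-c'N}$ all unit vectors $e\in\R^N$ satisfy
\begin{equation}\label{eq:gordon}
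\langle Ge,(1-1/b_E)Ge\rangle\le\langle1,b_E-1\rangle+\langle1,b_S\rangle\langle e,e/b_S\rangle+\theta .
\end{equation}
\end{lemma}

\begin{proof}
Gordon's theorem \cite{Gordon} compares two centered Gaussian arrays $X_{ij}$ and $Y_{ij}$. Suppose that their covariances agree between entries with the same $i$, and that $X$ has the larger covariance otherwise. Then, for deterministic $\psi$, $\max_i\min_j(X+\psi)$ is stochastically smaller than $\max_i\min_j(Y+\psi)$.

Put $d=1-1/b_E$ and discard the rows where $d=0$. Split $v\in\R^M$ as $(v_+,v_-)$ according to the sign of $d$. The left side of \eqref{eq:gordon} equals
\[
\max_{v_+}\min_{v_-}\ 2\langle v,Ge\rangle-\langle v,v/d\rangle .
\]
When $\|G\|\le\Gamma$, we may restrict $v_\pm$ to large fixed balls. With standard Gaussians $z\in\R$, $g\in\R^M$, $h\in\R^N$, compare
\[
X=\langle v,Ge\rangle+\|v\|z/\sqrt N,\qquad Y=\langle g,v\rangle+\|v\|\langle h,e\rangle ,
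\]
with $i=(e,v_+)$ and $j=v_-$. The difference of the covariances is
\[
N^{-1}\big(\|v\|\|v'\|-\langle v,v'\rangle\big)\big(1-\langle e,e'\rangle\big),
\]
which is nonnegative and vanishes when $e=e'$. Restricting to $z\ge0$ costs a factor two in probability. It therefore suffices to bound the expression with $Y$ in place of $\langle v,Ge\rangle$; the right side of \eqref{eq:gordon} is included in $\psi$.

Since $2\|v\|\langle h,e\rangle\le\|v\|^2+\langle h,e\rangle^2$ and $1/d-1=1/(b_E-1)$,
\[
2Y-\langle v,v/d\rangle\le\langle h,e\rangle^2+2\langle g,v\rangle-\langle v,v/(b_E-1)\rangle .
\]
Choose $v_-=(b_E-1)g$ on its rows and maximize over $v_+$. By Cauchy--Schwarz, the result is at most
\[
\langle h,b_Sh\rangle\langle e,e/b_S\rangle+\langle g,(b_E-1)g\rangle .
\]
Both quadratic forms in $h$ and $g$ concentrate exponentially around their means, and the chosen $v_-$ lies in its ball except with exponentially small probability.
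\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}(iii)]
We ignore the $O(1/N)$ difference between $M/N$ and $\alpha$. For a unit vector $e$, set
\[
K=\frac1N\sum_i(\hat e_I)_i^2\,\delta_{y_i},\qquad k=K*\gamma,\qquad\rho=\mu_y*\gamma .
\]
When $\|G\|\le\Gamma$, the functions $\sqrt{k/\rho}$ range over a fixed compact subset of $C(\T)$. So there is a fixed finite family of continuous functions $b$, one of which always satisfies $\theta\le b-\sqrt{k/\rho}\le2\theta$.

Apply Lemma~\ref{lem:gordon} to each member of this family and each set $I$. Use the weights $(b*\gamma)(y_i)$ outside $I$, and the weight $1$ on $I$. For small $\beta$ the union bound leaves a failure probability $e^{-cN}$, and the modification on $I$ changes $\langle1,b_E-1\rangle$ by at most $\theta$. We may take $\gamma$ even. Jensen's inequality gives $1/(b*\gamma)\le(1/b)*\gamma$, and hence
\[
\int_E\big(k-k/b+\rho-b\rho\big)-\int_Sb\rho\int_Sk/b\le2\theta .
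\]
For the member $b$ chosen above, $k/b\le\sqrt{k\rho}$ and $b\rho\le\sqrt{k\rho}+2\theta\rho$. Thus $\mathcal B(\rho,k)\le O(\theta)$. Lemma~\ref{lem:sub} now gives $\langle\hat e_I,D(y)\hat e_I\rangle\ge2\tau-O(\theta)$. It remains to take $\theta$ small.
\end{proof}

\section{Saturation}
\label{app:saturation}

We prove Proposition~\ref{prop:sat}. Each failure of saturation can be exposed with little extra information, and it reveals an event of probability about $e^{-cN}$. The $N$ bits of a configuration pay for only boundedly many such events.

The map $D$ depends on $y$ only modulo $p$, and it is Lipschitz in supremum norm. Choose a rational $\theta\in(0,1)$ such that
\[
\|y-y'\|_\infty\le\theta\quad\Longrightarrow\quad(1+\Gamma^2)\|D(y)-D(y')\|_\infty\le\tau/4 .
\]
Call a vector \emph{sparse} if its entries lie in $\theta\mathbb Z\cap[0,p]$ and at most $\beta'N$ of them are nonzero. Choose $\beta'>0$ so that there are at most $e^{cN/4}$ sparse vectors in $\R^{N+M}$. Their limits are called sparse fields. Finally, choose $\delta_0$ with $4\delta_0^2<\beta'\theta^2$.

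\emph{One extension.} Let $\F$ be a system with base $\mathbf y$ that is not saturated, and let $(y,e_0)$ be a witness. Suppose that a finite simple exploration of $\F$ is given. Extend it, within $\F$, until some field $b$ satisfies $\|y-b\|<2\delta_0$, where $b$ is on each side a function in $\mathcal C$ of the base and the innovations. Call the queries made so far \emph{old}.

By Chebyshev's inequality, there is a sparse field $d$ such that $y=b+d$ modulo $p$, up to a pointwise error $\theta$. Let $H$ be the operator of the form $e\mapsto\langle\hat e,D(b+d)\hat e\rangle$ on spin fields. Then $\langle e_0,He_0\rangle<\tau\|e_0\|^2/2$.

Let $\Pi$ be the projection on the spin fields orthogonal to $\F$. On its range, $\Pi H\Pi$ has a nonzero spectral projection $Q$ for the interval $(-\infty,\tau/2)$. Sparse fields span a dense subspace, so $Q\Pi d'\neq0$ for some sparse $d'$. The system $\F'$ generated by $\mathbf y,d,d'$ is invariant under $H$ and $\Pi$. It therefore contains $Q\Pi d'$, and so it contains a unit spin field $e_1$ with
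\[
e_1\perp\F,\qquad Ge_1\perp\F,\qquad\langle e_1,He_1\rangle<\tau/2 .
\]

Extend the simple exploration within $\F'$ until $e_1$ is well approximated by a normalized rational combination $e$ of the \emph{new} queries. Let $\Pi_{\rm old}$ be the projection on the old queries. For any prescribed $\theta'>0$ we can thus arrange that the following event holds at finite $N$, along the ultrafilter:
\begin{equation}\label{eq:event}
\|Ge\|\le\Gamma,\qquad\|\Pi_{\rm old}Ge\|\le\theta',\qquad\langle\hat e_I,D(b+d)\hat e_I\rangle<3\tau/4\ \text{ for some }|I|\le\beta N .
\end{equation}
Indeed, take for $I$ the set of rows where $|Ge|$ exceeds a large constant.

\emph{Its probability.} Fix the rules of the exploration and the base vectors, including $d$ and $d'$. Condition on the old queries and innovations. Then $b+d$ is fixed. Using auxiliary Gaussians, complete $(1-\Pi_{\rm old})G(1-\Pi_{\rm old})$ to a matrix $\tilde G$ whose conditional law is the original law of $G$. Since $e$ is orthogonal to the old queries,
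\[
\tilde Ge-Ge=\Pi_{\rm old}\tilde Ge-\Pi_{\rm old}Ge .
\]
Given $G$, the first term has mean square $O(1/N)$. On the event \eqref{eq:event}, we therefore have $\|\tilde Ge-Ge\|\le2\theta'$ with conditional probability at least $1/2$. For small $\theta'$, the matrix $\tilde G$ then violates the inequality of Proposition~\ref{prop:pot}(iii) at the point $b+d$. So \eqref{eq:event} has conditional probability at most $2e^{-cN}$. It is determined by the extended exploration.

\emph{Conclusion.} Starting from $\A_1$, a union bound over $d,d'$ shows that a single extension with given rules has probability at most $2e^{-cN/2}$. By Borel--Cantelli over the countably many rules, $\A_1$ is saturated.

Starting from an arbitrary vector of $\{\pm1\}^N$, the conditional bounds multiply. Hence $k$ successive extensions with given rules have probability at most
\[
2^N\big(2e^{-cN/2}\big)^k .
\]
This is summable in $N$ when $k>2\log2/c$. The extensions must therefore stop, and they stop at a saturated finite-information system.

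\section{Construction of steady paths}
\label{app:paths}

We prove Theorem~\ref{thm:main}(b). Fix $\kappa'<\kappa$ with $\mathcal M_{\kappa'}\neq\emptyset$, and let $\eta>0$ be small. Constants in $O(\cdot)$ do not depend on $\eta$.

\subsection{A coarse path}

Take a first-order algorithm over $\mathcal C$ whose output satisfies, with probability tending to one,
\begin{equation}\label{eq:near}
\big\||x|-1\big\|+\big\|(|Gx|-\kappa')_+\big\|=O(\eta).
\end{equation}
We may assume that it is odd in its seeds. Indeed, draw independent signs $s$ on both sides, and replace every entrywise step $f(v)$ by
\[
sf(sv)=f_{\rm odd}(v)+sf_{\rm even}(v).
\]
This amounts to running the algorithm on the sign-conjugated matrix and seeds, and multiplying the output by $s$. So \eqref{eq:near} is preserved. Now replace $s$ by a large multiple of a fresh seed, clipped to $[-1,1]$. This changes the output arbitrarily little, and the resulting program $x(z)$ satisfies $x(-z)=-x(z)$.

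Let $z^{k+1}=\varrho z^k+\sqrt{1-\varrho^2}\,\zeta^k$ be a stationary Gaussian chain of seeds, of fixed length. Condition on $G$, with $\|G\|\le\Gamma$. For $\varrho$ close to one, consecutive outputs $x(z^k)$ are at distance at most $\eta$ with high probability. Gaussian concentration shows that all overlaps, and all order parameters in $\mathcal O$, are within $o(1)$ of their conditional means. The means of the order parameters do not depend on $k$. Since $\E_zx(z)=0$, the Hermite expansion gives
\[
0\le\E_z\langle x(z^k),x(z^{k'})\rangle\le\varrho^{|k-k'|}\,\E_z\|x(z)\|^2 .
\]
A long enough chain thus contains $\lceil1/\epsilon\rceil$ points with mutual overlaps at most $\eta$ in absolute value.

Order parameters are Lipschitz. It therefore suffices to replace this chain by a single-flip path of solutions that follows it within a distance tending to zero with $\eta$.

\subsection{Rounding and single flips}

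The repair below combines a linear program with partial coloring, as in \cite{ZS}. We use the Lovett--Meka theorem \cite{LM}. Given vectors $v_j\in\R^n$, a point of $[0,1]^n$, and numbers $c_j\ge0$ with $\sum_je^{-c_j^2/16}\le n/16$, a randomized polynomial-time algorithm finds another point of the cube with half of its coordinates within $N^{-2}$ of $\{0,1\}$. Its Euclidean scalar product with each $v_j$ has changed by at most $c_j|v_j|_2$.

By a union bound, with probability tending to one, every row of $G$ restricted to any $n$ columns has Euclidean norm $O(\sqrt{(n/N)\log(eN/n)})$. Apply the theorem repeatedly to these rows, with arbitrary column signs, and to the constant row $N^{-1/2}(1,\dots,1)$. We obtain the following tool.
\begin{enumerate}
\item[(R)] A point of $[0,1]^N$ with at most $tN$ fractional coordinates can be rounded to $\{0,1\}^N$, changing each of these scalar products by at most $\omega(t)=O(\sqrt t\log(e/t))$. Integer coordinates are unchanged.
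\end{enumerate}

We also have, with probability tending to one,
\[
\|y\|_1+\|G^{\mathsf T}y\|_1\ge c_1\|y\|\qquad\text{for all }y\in\R^M ,
\]
for some $c_1>0$. Indeed, a fixed unit vector satisfies $\|G^{\mathsf T}y\|_1\ge1/2$ except with exponentially small probability. The unit vectors with $\|y\|_1\le c_1$ have a $1/(4\Gamma)$-net whose exponential growth rate vanishes with $c_1$. By duality, every $e\in\R^M$ can be written as $e'+Gv$ with $\|e'\|_\infty,\|v\|_\infty\le\|e\|/c_1$. A linear program finds this decomposition.

\emph{Rounding a point.} Let $x$ satisfy \eqref{eq:near} and let $\bar x$ be its vector of signs. Let $e$ be the signed excess of $G\bar x$ over $[-\kappa',\kappa']$, so that $\|e\|=O(\eta)$. Decompose $e$ as above. The point $(\bar x-v)/(1+\|v\|_\infty)$ has absolute margins at most $\kappa'+O(\eta)$. Its coordinates are $\bar x_i(1-2y_i)$, with $0\le y_i\le O(\eta)$.

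Use (R) to round $y$ to $\{0,\sqrt\eta\}^N$. The margins change by $O(\sqrt\eta)$. The constant row ensures that only $O(\sqrt\eta N)$ coordinates remain nonzero. Use (R) again to round those to $\{0,1\}$. The result is a sign vector within $O(\eta^{1/4})$ of $x$, with absolute margins at most $\kappa'+O(\eta^{1/4}\log(1/\eta))$.

\emph{Joining two points.} Consecutive rounded points differ in $n=O(\sqrt\eta N)$ coordinates. If $n\ge\log^3N$, apply (R) to their midpoint. This gives a sign vector in the subcube that they span, at Hamming distance at most $2n/3$ from each of them. Its margins are within $2\omega(n/N)$ of the average of theirs. Repeat on both halves. Once $n<\log^3N$, flip the remaining spins in any order, at a cost of at most $2n\max|G_{\mu i}|=o(1)$.

The total increase of the absolute margins is at most
\[
2\sum_{j\ge0}\omega\big((2/3)^jO(\sqrt\eta)\big)+o(1).
\]
For small $\eta$, all these configurations are therefore solutions at threshold $\kappa$. They stay within $O(\eta^{1/4})$ of the coarse chain, so they form an $(\epsilon,\mathcal O)$-steady path. This proves Theorem~\ref{thm:main}(b).

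\end{document}
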